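# The high-dimensional Gaussian mixture is the worst case for error minimization in noisy classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact learning curves are usually computed for Gaussian data in infinite dimension. We prove that, for the classifier that minimizes the number of training errors, the Gaussian answer is an upper bound for all regular problems. With $d$ parameters and $n=\alpha d$ samples, the expected excess error is at most $3(\omega/16\alpha)^{2/3}+O(\alpha^{-7/10})$ in every dimension, where $\omega$ measures the noise at the decision boundary. The mixture of two Gaussians attains this bound as $d,\alpha\to\infty$, and so does every isotropic problem that satisfies a fourth-moment condition. The proof rests on a general theorem: the replica-symmetry-breaking variational formula of Mézard and Parisi is a rigorous bound for every Gaussian field with stationary increments, in every finite dimension.

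## I. Introduction

Solvable models are useful to the extent that they say something about data that do not follow them. A standard example is the mixture

$$
x=\frac{v^*}{\sqrt d}\,y+\sqrt\Delta\,z,\qquad z\sim\mathcal N(0,I_d),\qquad \mathbb P(y=1)=1-\mathbb P(y=-1)=\rho, \tag{1}
$$

where we normalize $|v^*|^2=d$. Mignacco, Krzakala, Lu and Zdeborová [1] computed the errors of regularized convex classifiers in this model at fixed $\alpha=n/d$, and asked how far empirical risk minimization falls short of the optimum. Such formulas are carried to other data by universality theorems [2, 3]. These require a large dimension and nearly Gaussian projections, and can fail otherwise [4].

We establish a different link between model (1) and general data: the model is extremal. We study the most direct form of empirical risk minimization over a class $\mathcal C$ of classifiers,

$$
\hat\varphi\in\arg\min_{\varphi\in\mathcal C}\ \frac1n\sum_{i=1}^n\mathbf 1\{\varphi(x_i)\neq y_i\}. \tag{2}
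$$

Its test error is $\varepsilon_{\rm gen}$, and the minimum value is $\varepsilon_{\rm train}$. The loss is not convex, so the analysis of [1] does not apply.

**Our contributions and related works —** For linear classifiers, (2) is Manski's maximum score estimator [5]. At fixed $d$, Kim and Pollard [6] showed that it fluctuates on the scale $n^{-1/3}$, like the maximizer of a Gaussian field with a quadratic drift. For growing $d$, the excess error is known to be at most of order $\alpha^{-2/3}$, up to logarithms [7, 8]. Recent work on non-convex losses at fixed $\alpha$ concerns Gaussian data [9, 10].

Our first contribution is the sharp distribution-free form of this rate. The bound has an explicit constant, holds for every $d\ge1$, and allows nonlinear and misspecified classes. Model (1) attains it.

Our second contribution is the inequality behind it. Mézard and Parisi [11] approximated a random landscape with a quadratic confinement by a Gaussian trial measure with broken replica symmetry. The method is widely used in finite dimension, for instance for vortex lattices [12]. It becomes exact for isotropic landscapes in infinite dimension [13–15]. Guerra's interpolation [16] gives bounds of this type when the covariance is a convex function of the squared distance, which fails for general data. We show that stationarity of the increments is enough. To our knowledge, the Mézard–Parisi formula was not previously known to be a bound in finite dimension.

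## II. Main theoretical results

Throughout, $|\cdot|$ is the Euclidean norm and $g\sim\mathcal N(0,I_d)$. Minimizers and suprema are assumed measurable.

### A. Performance of error minimization

Write $\varepsilon(\varphi)=P(\varphi(x)\ne y)$. We call $(P,\mathcal C)$ *regular*, with dimension $d$ and constants $K,r_0$, if $\mathcal C$ has VC dimension at most $Kd$ and contains a family $\{\varphi_t:t\in\mathbb R^d,\ |t|\le r_0\}$ with the following properties, where $\varepsilon_0=\varepsilon(\varphi_0)$.

**(R1)** We have $\varepsilon(\varphi_t)-\varepsilon_0\ge|t|^2/4$ and $\big|\varepsilon(\varphi_t)-\varepsilon_0-|t|^2/2\big|\le K|t|^3$. Every other $\varphi\in\mathcal C$ has $\varepsilon(\varphi)\ge\varepsilon_0+1/K$.

**(R2)** We have $\big|P(\varphi_t\ne\varphi_{t'})-D(t-t')\big|\le K(|t|^2+|t'|^2)$, where

$$
D(\delta)=A\,\mathbb E_{a\sim\nu}|a\cdot\delta| \tag{3}
$$

for some $A>0$ and some probability measure $\nu$ on the unit sphere, and $D(\delta)\le K|\delta|$.

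These are quantitative versions of the usual conditions for cube-root asymptotics, in coordinates where the Hessian of the error is the identity. A data point on the optimal boundary changes side when the parameter moves along a certain direction $a$, and $\nu$ is the weighted law of this direction. No assumption is made on $\nu$ beyond (R2). Appendix D treats linear classifiers. Define

$$
\omega=\frac{\mathbb E D(g)}{\sqrt d}\le K,\qquad \mathcal E=\Big(\frac{\omega}{16\,\alpha}\Big)^{2/3}. \tag{4}
$$

**Theorem 1 (Generalization and training error).** *There is a constant $C=C(K,r_0)$ such that, for every regular problem, all $n\ge d\ge1$ and every minimizer (2),*

$$
\mathbb E\,\varepsilon_{\rm gen}\le\varepsilon_0+3\,\mathcal E+C\alpha^{-7/10},\qquad
\mathbb E\,\varepsilon_{\rm train}\ge\varepsilon_0-9\,\mathcal E-C\alpha^{-7/10}.
$$

### B. The Gaussian mixture and other extremal problems

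**Theorem 2 (Cases of equality).** *Consider regular problems with common constants, with $d\to\infty$ and $\alpha\to\infty$ at any rates. Suppose that, for independent $a,a'\sim\nu$,*

$$
\|d\,\mathbb E\,aa^\top-I\|_{\rm op}\to0,\qquad d\,\mathbb E(a\cdot a')^4\to0. \tag{5}
$$

*Then*

$$
\mathbb E\,\varepsilon_{\rm gen}=\varepsilon_0+3\,\mathcal E+o(\alpha^{-2/3}),\qquad
\mathbb E\,\varepsilon_{\rm train}=\varepsilon_0-9\,\mathcal E+o(\alpha^{-2/3}).
$$

*This applies to model (1) with all affine classifiers, for fixed $\Delta>0$ and $0<\rho<1$. In that case*

$$
\omega^2\to\Big(\frac2\pi\Big)^{3/2}\sqrt{\Delta\rho(1-\rho)}\,\exp\Big(-\frac1{2\Delta}-\frac\Delta8\log^2\frac\rho{1-\rho}\Big). \tag{6}
$$

At $\rho=1/2$, the limit (6) takes every positive value as $\Delta$ varies. So the constants $3$ and $9$ are optimal for every $\omega$.

### C. Landscapes of the training error

A centered continuous Gaussian field $V$ on $\mathbb R^d$ has *variogram* $D$ if $\mathbb E(V(t)-V(t'))^2=D(t-t')$. Set

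$$
G(D)=\mathbb E\sup_t\big[V(t)-|t|^2/2\big].
$$

**Proposition 1.** *For a regular problem, both $\varepsilon_0-\mathbb E\,\varepsilon_{\rm train}$ and $3(\mathbb E\,\varepsilon_{\rm gen}-\varepsilon_0)$ are within $C\alpha^{-7/10}$ of $n^{-2/3}G(D)$.*

Our central result holds for arbitrary variograms, not only those of the form (3). Let $J(x)=x-1-\log x$.

**Theorem 3 (The Mézard–Parisi bound).** *Let $V$ be a centered continuous Gaussian field on $\mathbb R^d$ with variogram $D$. Take $0=m_0<m_1<\dots<m_k=\beta$ and diagonal matrices $T_1\succ\dots\succ T_k\succ T_{k+1}=0$. Put*

$$
S_j=\sum_{i\ge j}\frac{T_i-T_{i+1}}{m_i},\qquad \mu_j=\frac1{m_{j-1}}-\frac1{m_j}\quad(j\ge2).
$$

*Then*

$$
\frac1\beta\,\mathbb E\log\mathbb E_g\,e^{\beta V((T_1/\beta)^{1/2}g)}
\le\frac14\sum_{j=1}^k(m_j-m_{j-1})\,\mathbb E D\big((2S_j)^{1/2}g\big)+\frac12\sum_{j=2}^k\mu_j\operatorname{tr}J(T_jT_1^{-1}). \tag{7}
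$$

At zero temperature this gives the following bound.

**Proposition 2.** *For every $d$ and every $D$ of the form (3),*

$$
G(D)\le9\,(\omega d/16)^{2/3}. \tag{8}
$$

*Under (5), the ratio of the two sides tends to $1$ as $d\to\infty$.*

Theorems 1 and 2 follow from Propositions 1 and 2, together with the computation for model (1) in Appendix D.

## III. Proof sketches

The proof of Theorem 3 has two ingredients: a positivity property of three replicas, and an interpolation whose derivative it controls. Appendices A–D give the full proofs.

### A. An inequality for three replicas

It is enough to treat *trigonometric* fields. These are finite sums

$$
V(t)=\sum_p A_p\big(g_p\cos\xi_p\cdot t+g_p'\sin\xi_p\cdot t\big)
$$

with independent standard Gaussian coefficients $g_p,g'_p$. Let $\partial$ denote the derivative in one fixed coordinate.

**Lemma 1.** *Let $V$ be trigonometric and $L>0$. On a countable set, take probability weights $\pi_\gamma$, points $z_\gamma\in\mathbb R^d$ and an antisymmetric kernel $b$ with $\mathbb E\sum\pi_\gamma\pi_{\gamma'}b(\gamma,\gamma')^2<\infty$. They may be random, but are independent of $V$. Let $\langle\cdot\rangle$ average over independent samples $\gamma_1,\gamma_2,\gamma_3$ from the measure proportional to $\pi_\gamma e^{LV(z_\gamma)}$. Write $U_1=\partial V(z_{\gamma_1})$ and $b_{ij}=b(\gamma_i,\gamma_j)$. Then*

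$$
\mathbb E\langle U_1^2\rangle\le\mathbb E(\partial V(0))^2-2\,\mathbb E\langle U_1b_{12}\rangle+\tfrac13\,\mathbb E\big\langle(b_{12}+b_{23}+b_{31})^2\big\rangle. \tag{9}
$$

*Proof.* For antisymmetric kernels, define the symmetric bilinear form $B(b,b')=\mathbb E\langle b_{12}b'_{12}-2b_{12}b'_{13}\rangle$. Expanding the square gives

$$
B(b,b)=\tfrac13\,\mathbb E\langle(b_{12}+b_{23}+b_{31})^2\rangle\ge0.
$$

The covariance of $V$ is an even function of $t-t'$. Hence $w(\gamma,\gamma')=\mathbb E_V[\partial V(z_\gamma)V(z_{\gamma'})]$ is antisymmetric. Gaussian integration by parts gives

$$
\mathbb E\langle U_1b_{12}\rangle=L\,\mathbb E\langle b_{12}(w_{12}-2w_{13})\rangle=L\,B(b,w),
$$

$$
\mathbb E\langle U_1^2\rangle=\mathbb E(\partial V(0))^2-L\,\mathbb E\langle U_1w_{12}\rangle=\mathbb E(\partial V(0))^2-L^2B(w,w).
$$

So (9) is the inequality $B(Lw-b,Lw-b)\ge0$. ∎

### B. The interpolation

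Take diagonal matrices $S\succeq0$ and $\Theta_1\succeq\dots\succeq\Theta_k\succeq\Theta_{k+1}=0$. Set $C_j=(\Theta_j-\Theta_{j+1})/m_j$ and $V_S(x)=\mathbb E_gV(x+S^{1/2}g)$. Define

$$
\Phi_k=V_S,\qquad\Phi_{j-1}(x)=\frac1{m_j}\log\mathbb E_g\,e^{m_j\Phi_j(x+C_j^{1/2}g)},\qquad F_k(S,\Theta)=\mathbb E\,\Phi_0(0). \tag{10}
$$

Applying Lemma 1 to a Ruelle cascade gives a differential inequality for $F_k$.

**Lemma 2.** *Let $V$ be trigonometric and all $C_j\succ0$. Fix a coordinate, and let $s,\theta_j$ be the corresponding entries of $S,\Theta_j$. For $\sigma_1=0$ and arbitrary real $\sigma_2,\dots,\sigma_k$,*

$$
\sum_{j=1}^k(1-\sigma_j\theta_j)^2\frac{\partial F_k}{\partial\theta_j}-\frac1{m_k}\frac{\partial F_k}{\partial s}
\le\frac12\,\mathbb E(\partial V_S(0))^2+\frac12\sum_{j=2}^k\mu_j\sigma_j^2\theta_j. \tag{11}
$$

We integrate (11) along a path that smooths the field while removing the levels one at a time. The functional starts at the left side of (7) and ends at zero. Integrating out scales in this way is reminiscent of Polchinski's flow [17].

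### C. The matching lower bound

As the field is smoothed, its maximum decreases at a rate set by the trace of the Hessian at the maximizer. Under (5), the fluctuating part of the Hessian has a semicircular spectrum at all relevant points at once. Stability of the maximizer then bounds this rate from below. The use of the spectral edge at each scale comes from Subag [18]. We combine it with the statistical tilt symmetry of [19], and with a semicircle law in the spirit of [20].

### D. Interpretation from the replica method

The following explanation is heuristic and is not used in the proofs. With $N$ replicas, the error of a Gaussian trial measure is an integral of squared residual forces. By stationarity, these are sums of antisymmetric pair forces $f_{ab}$. The squared force on one replica has mean

$$
(N-1)\langle f_{12}^2\rangle+(N-1)(N-2)\langle f_{12}f_{13}\rangle.
$$

This is nonnegative for integers $N\ge1$, and equals $-B(f,f)\le0$ at $N=0$. Thus Lemma 1 accounts for the familiar reversal of the variational principle as $N\to0$.

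## IV. Consequences of the formulas

**The price of counting errors —** In model (1) with $\rho=1/2$, Theorem 2 gives

$$
\mathbb E\,\varepsilon_{\rm gen}-\varepsilon_0\sim\frac{3\,\Delta^{1/6}e^{-1/(6\Delta)}}{4\sqrt{2\pi}}\ \alpha^{-2/3}.
$$

At $\Delta=1$ this is $0.253\,\alpha^{-2/3}$. The Bayes-optimal excess error, which strong regularization reaches [1], is asymptotically $0.121/\alpha$.

**Changing the noise —** Keep the label and the signal coordinate of (1). Replace the other coordinates by any random vector independent of these, with nonsingular covariance and finite third moments. Its entries may be discrete or dependent. For classifiers with positive weight on the signal coordinate, $\omega^2$ is then at most the limit (6), as shown in Appendix D. So no such noise, in any dimension, gives a larger leading error than high-dimensional Gaussian noise.

**Low dimension and sparsity —** For two-sided Brownian motion, $G=0.996\ldots$ [21], while the bound (8) is $1.219\ldots$. The bound thus exceeds the truth by less than 23% even at $d=1$. The same ratio occurs in every dimension when $\nu$ is uniform on the coordinate axes, since the coordinates then decouple. The fourth-moment condition in Proposition 2 therefore cannot be dropped.

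**Elastic manifolds —** Consider the energy $\frac12u\cdot\mathsf Lu-\sum_xV_x(u_x)$ on a finite graph, where $\mathsf L\succ0$, $u_x\in\mathbb R^N$, and the $V_x$ are independent Gaussian fields with stationary increments. Apply Theorem 3 in an eigenbasis of $\mathsf L$, with $T_j=(\mathsf L+\Sigma_jI)^{-1}$ and $0=\Sigma_1<\dots<\Sigma_k$. It shows that the variational free energy of [11, 12] is a lower bound on the quenched free energy. This holds for every $N\ge1$, including for periodic disorder.

**What remains open —** Theorem 1 is sharp at leading order in large $\alpha$. We do not prove that Gaussian data are exactly extremal at fixed $\alpha$. Purely random labels are not covered, because their landscape has no stationary local limit around a single optimum. We also do not prove that (5) is necessary for equality.

## Appendix A: Derivation of the Mézard–Parisi bound

### 1. Proof of Lemma 2

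The field $V_S$ is trigonometric. Each spatial derivative of $\Phi_j$ is bounded by a polynomial in the absolute values of finitely many Gaussian coefficients. This justifies the differentiations below.

Given $V$, let $X_0=0,X_1,\dots,X_k$ be the Markov chain with transition kernels

$$
e^{m_j(\Phi_j(x')-\Phi_{j-1}(x))}\,\mathcal N(x,C_j)(dx').
$$

Let $E_j$ denote conditional expectation given $V,X_1,\dots,X_j$, and put $\mathsf d_j=E_j-E_{j-1}$. Let $e$ be the unit vector of the fixed coordinate, and set

$$
t=e\cdot X_k,\qquad U=\partial V_S(X_k),\qquad h_j=\mathbb E\,\partial^2\Phi_j(X_j),\qquad p_j=\mathbb E(E_jU)^2.
$$

Then $\partial\Phi_j(X_j)=E_jU$. By stationarity $\mathbb E\,\Phi_0(x)$ is constant, so $h_0=0$.

*Step 1: three identities.* Suppose $\Phi_k$ depends on two parameters $\epsilon,\eta$. Differentiating (10) twice gives, at $X_{j-1}$,

$$
\partial_\epsilon\partial_\eta\Phi_{j-1}=E_{j-1}\Big[\partial_\epsilon\partial_\eta\Phi_k+\sum_{i\ge j}m_i\,\mathsf d_i(\partial_\epsilon\Phi_k)\,\mathsf d_i(\partial_\eta\Phi_k)\Big],
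$$

and likewise for the unmixed derivatives. Use the terminal function $V_S(x+\eta e)+\epsilon\,e\cdot x$. Completing squares shows that $\Phi_{j-1}(x)$ is then replaced by

$$
\Phi_{j-1}\big(x+(\eta+\epsilon\theta_j)e\big)+\epsilon\,e\cdot x+\epsilon^2\theta_j/2.
$$

The three second derivatives at $\epsilon=\eta=0$ give

$$
\begin{aligned}
\sum_{i\ge j}m_i\,\mathbb E(\mathsf d_iU)^2&=h_{j-1}-h_k,\\
\sum_{i\ge j}m_i\,\mathbb E[\mathsf d_iU\,\mathsf d_it]&=\theta_jh_{j-1},\\
\sum_{i\ge j}m_i\,\mathbb E(\mathsf d_it)^2&=\theta_j+\theta_j^2h_{j-1}.
\end{aligned} \tag{A1}
$$

The first identity says that $h_j+m_j p_j=h_{j-1}+m_jp_{j-1}$. Summing gives

$$
p_k=p_0-\frac{h_k}{m_k}-\sum_{j\ge2}\mu_jh_{j-1}. \tag{A2}
$$

By the heat equation, the derivative of $F_k$ in the chosen entry of $C_j$ is $(h_j+m_jp_j)/2$. Therefore

$$
\frac{\partial F_k}{\partial\theta_1}=\frac{p_0}2,\qquad
\frac{\partial F_k}{\partial\theta_j}=-\frac{\mu_jh_{j-1}}2\quad(j\ge2),\qquad
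\frac{\partial F_k}{\partial s}=\frac{h_k}2. \tag{A3}
$$

*Step 2: the cascade.* Fix $L>m_k$. Let $(\pi_\gamma)_{\gamma\in\mathbb N^k}$ be a Ruelle cascade with parameters $m_j/L$. Attach independent $\mathcal N(0,C_j)$ vectors to the nodes of depth $j$, and let $z_\gamma$ be their sum along the path to $\gamma$. Two leaves *split at* $j$ if their first differing index is $j$. Write $\bar m_j=m_j-m_{j-1}$.

We use the following standard facts [22, 23]. Fix $V$, sample leaves from the measure proportional to $\pi_\gamma e^{LV_S(z_\gamma)}$, and average over $\pi$ and $z$.

- Two samples split at $j$ with probability $\bar m_j/L$. With the remaining probability they coincide.
- For $l<j$, the probability that samples 1 and 2 split at $j$, while samples 1 and 3 split at $l$, is $\bar m_j\bar m_l/(2L^2)$.
- Given the splitting pattern, the partial sums along the sampled paths are copies of the chain $X$. They coincide before they split, and are conditionally independent afterwards.

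*Step 3: the kernel.* For numbers $c_1=0,c_2,\dots,c_k$, define

$$
\bar c_i=\frac1{m_i}\sum_{j\le i}\bar m_jc_j,\qquad
W_i=\sum_{j\le i}\bar m_j(c_j-\bar c_i)^2=\frac1{m_i}\sum_{l<j\le i}\bar m_l\bar m_j(c_j-c_l)^2.
$$

Choose recursively $c_j=\bar c_{j-1}+\sigma_j/m_{j-1}$. The update formulas for a weighted mean and variance give

$$
\bar c_j-\bar c_{j-1}=\mu_j\sigma_j,\qquad W_j-W_{j-1}=\mu_j\sigma_j^2.
$$

Put $b(\gamma,\gamma')=Lc_j\,e\cdot(z_\gamma-z_{\gamma'})$ when the leaves split at $j$, and $b(\gamma,\gamma)=0$. By Step 2, summation by parts and (A1),

$$
\mathbb E\langle U_1b_{12}\rangle=\sum_j\bar m_jc_j\sum_{i\ge j}\mathbb E[\mathsf d_iU\,\mathsf d_it]
=\sum_im_i\bar c_i\,\mathbb E[\mathsf d_iU\,\mathsf d_it]=\sum_{j\ge2}\mu_j\sigma_j\theta_jh_{j-1}.
$$

The sum $b_{12}+b_{23}+b_{31}$ vanishes if two leaves coincide, or if all three split at the same level. Otherwise one of the three pairs splits at some $j$, and the third leaf splits off at some $l<j$. If that pair is $(1,2)$, the sum equals $L(c_j-c_l)\,e\cdot(z_{\gamma_1}-z_{\gamma_2})$. The last factor has conditional second moment $2\sum_{i\ge j}\mathbb E(\mathsf d_it)^2$. Hence

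$$
\begin{aligned}
\tfrac13\,\mathbb E\langle(b_{12}+b_{23}+b_{31})^2\rangle
&=\sum_{l<j}\bar m_l\bar m_j(c_j-c_l)^2\sum_{i\ge j}\mathbb E(\mathsf d_it)^2\\
&=\sum_im_iW_i\,\mathbb E(\mathsf d_it)^2=\sum_{j\ge2}\mu_j\sigma_j^2(\theta_j+\theta_j^2h_{j-1}).
\end{aligned}
$$

Finally, $\mathbb E\langle U_1^2\rangle=p_k$. Lemma 1 and (A2) now give

$$
p_0-\frac{h_k}{m_k}-\sum_{j\ge2}\mu_j(1-\sigma_j\theta_j)^2h_{j-1}\le\mathbb E(\partial V_S(0))^2+\sum_{j\ge2}\mu_j\sigma_j^2\theta_j.
$$

By (A3), this is (11). ∎

### 2. Proof of Theorem 3

First let $V$ be trigonometric, and put

$$
\bar D(S)=\mathbb E D((2S)^{1/2}g)=2\sum_pA_p^2\big(1-e^{-\xi_p^\top S\xi_p}\big).
$$

In each coordinate, $\mathbb E(\partial V_S(0))^2=\frac12\,\partial\bar D/\partial s$.

The path has phases $i=k,k-1,\dots,1$. In phase $i$ we use the functional $F_i$, with parameters $m_1,\dots,m_i$. We describe the path in one coordinate, writing $\tau_j$ for the entry of $T_j$. All coordinates move simultaneously.

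A variable $u$ moves linearly from $\tau_{i+1}$ to $\tau_i$, with $ds=du/m_i$. Thus $S$ moves from $S_{i+1}$ to $S_i$, where $S_{k+1}=0$. For $j\le i$ set

$$
\sigma_j=\frac1{\tau_1}-\frac1{\tau_j},\qquad
\frac1{\theta_j}=\frac1{\tau_j-u}+\sigma_j=\frac1{\tau_1}+\frac u{\tau_j(\tau_j-u)}.
$$

The last expression shows that $\theta_1>\dots>\theta_i>0$ inside the phase. The first shows that $d\theta_j/du=-(1-\sigma_j\theta_j)^2$.

At the start, every $\Theta_j$ equals $T_1$, so $F_k$ is the left side of (7). At the end of phase $i$ we have $\Theta_i=0$, so $F_i$ joins $F_{i-1}$ continuously. At the end of phase 1 the value is $\mathbb E V_{S_1}(0)=0$.

Multiply (11) by $du$, sum over the coordinates, and integrate. The left side gives the total decrease of the functional. The first term on the right gives

$$
\frac14\sum_im_i\big(\bar D(S_i)-\bar D(S_{i+1})\big),
$$

which is the first sum in (7). For each $j\ge2$ and each coordinate, the second term gives

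$$
\frac{\mu_j}2\int_0^{\tau_j}\frac{\sigma_j^2\,r}{1+\sigma_jr}\,dr=\frac{\mu_j}2\,J(\tau_j/\tau_1).
$$

This proves (7) for trigonometric fields.

In general, the Lévy–Khintchine representation writes $D$ as a nonnegative quadratic form plus a mixture of the functions $1-\cos\xi\cdot\delta$. So there are trigonometric variograms $D_N\to D$, locally uniformly, with $D_N(\delta)\le C(1+|\delta|^2)$. The right side of (7) converges along this sequence.

On the left side, restrict the integral to arguments of $V$ in a ball of radius $R$. This lowers its value. By Gaussian interpolation, the restricted values for $D$ and $D_N$ differ by at most $\frac\beta4\sup_{|\delta|\le2R}|D-D_N|$. Let $N\to\infty$, and then let $R\to\infty$ by monotone convergence. ∎

## Appendix B: Proof of Proposition 2

For $D$ as in (3), take $V(0)=0$. The field has almost surely sublinear growth. Homogeneity gives, for $c,b>0$,

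$$
\mathbb E\sup_t\big[cV(t)-b|t|^2/2\big]=c^{4/3}b^{-1/3}G(D). \tag{B1}
$$

### 1. Upper bound

Fix $s_*>0$ and put $s(u)=s_*u^{4/3}$. In Theorem 3 choose

$$
T_j=\tau_jI,\qquad\tau_j=1-\frac{j-1}k,\qquad\frac1{m_j}=k\big(s(\tau_j)-s(\tau_{j+1})\big).
$$

The $m_j$ increase because $s$ is strictly convex. Moreover $S_j=s(\tau_j)I$ and $\beta=k^{1/3}/s_*\to\infty$.

By Laplace's method, the random variable averaged on the left of (7) tends to $\sup_t[V(t)-|t|^2/2]$. It is at least $\mathbb E_gV(g/\sqrt\beta)$, which is centered and tends to zero. By Fatou's lemma, the lower limit of the left side is at least $G(D)$.

Since $\bar D(sI)=\omega\sqrt{2ds}$, the first sum in (7) equals

$$
\frac{\omega\sqrt{2d}}{4k}\sum_j\frac1{\sqrt{s(\tau_j)}+\sqrt{s(\tau_{j+1})}}\ \longrightarrow\ \frac{3\,\omega\sqrt{2d}}{8\sqrt{s_*}}.
$$

By summation by parts, the second is at most

$$
\frac d2\sum_{j<k}\frac{J(\tau_{j+1})-J(\tau_j)}{m_j}\ \longrightarrow\ \frac d2\int_0^1\Big(\frac1u-1\Big)s'(u)\,du=\frac{3ds_*}2.
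$$

Both limits follow by dominated convergence, with a dominating function proportional to $u^{-2/3}$. Taking $s_*=(\omega^2/32d)^{1/3}$ gives (8).

### 2. Lower bound under (5)

By (B1) we may take $A=4\sqrt\pi\,d$. Then $\omega^2=32d$, and we must show that $\liminf G(D)/d\ge9/2$.

Write $V_s=V_{sI}$, and let $t_s$ maximize $V_s(t)-|t|^2/2$. Put $H(t)=\nabla^2V_s(t)$ and $M_s=I-H(t_s)\succeq0$.

*Step 1: the smoothing derivative.* By Jensen's inequality and stationarity of increments, the expected maximum lies in $[0,G(D)]$. Applying the same argument with the penalty $|t|^2/4$ gives $\mathbb E|t_s|^2\le4\cdot2^{1/3}G(D)\le Cd$.

The maximum is locally Lipschitz in $s>0$, with derivative $\frac12\operatorname{tr}H(t_s)$ almost everywhere. So, for $0<s_0<s_1$,

$$
G(D)\ge\frac12\int_{s_0}^{s_1}\big(\mathbb E\operatorname{tr}M_s-d\big)\,ds. \tag{B2}
$$

From now on $s$ is fixed, $v=s^{-3/2}$, and constants may depend on $s$.

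*Step 2: tilt symmetry.* Let $\Psi(x)=\max_t[V_s(t)-|t-x|^2/2]$. Its mean does not depend on $x$. For a unit vector $e$, the variable

$$
1+\epsilon^{-2}\big(\Psi(\epsilon e)+\Psi(-\epsilon e)-2\Psi(0)\big)
$$

is nonnegative and has mean $1$. The trial points $t_s\pm\epsilon w$ show that its lower limit as $\epsilon\to0$ is at least $\sup_w(2w\cdot e-w^\top M_sw)$. Apply Fatou's lemma and sum over a basis. For every bounded random symmetric matrix $Y$, this gives

$$
\mathbb E\big[2\operatorname{tr}Y-\operatorname{tr}(Y^2M_s)\big]\le d. \tag{B3}
$$

*Step 3: the semicircle law.* Represent $V(t)=\sqrt A\int(\mathbf 1\{r<a\cdot t\}-\mathbf 1\{r<0\})\,dW$, where $W$ is white noise with intensity $\nu(da)\,dr$. If $\phi_s$ is the density of $\mathcal N(0,s)$, then

$$
H(t)=\sqrt A\int\phi_s'(a\cdot t-r)\,aa^\top dW. \tag{B4}
$$

At a fixed point $t$, the covariance operator of $H$ is

$$
\mathcal S(B)=vd\,\mathbb E[(a^\top Ba)\,aa^\top]=\mathbb E[HBH].
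$$

Put $\eta_d^2=d\,\mathbb E(a\cdot a')^4\to0$. By (5), $\|\mathcal S(I)-vI\|_{\rm op}\to0$. The eigenvalues $\lambda_i$ of $\mathcal S$ are at most $v+o(1)$, because $(a^\top Ba)^2\le|Ba|^2$. They also satisfy $\sum_i\lambda_i^2=v^2\eta_d^2d$.

Let $R=(\zeta-H)^{-1}$ with $|\operatorname{Im}\zeta|\ge3\sqrt v$, and $\bar R=\mathbb ER$. Gaussian integration by parts gives

$$
\zeta\bar R-I=\mathcal S(\bar R)\bar R+\mathbb E[\mathcal S(R-\bar R)R].
$$

The Poincaré inequality gives $\mathbb E\|\mathcal S(R-\bar R)\|_F^2\le C\sum_i\lambda_i^2=o(d)$. Let $\mathrm{sc}$ be the semicircle law of variance $v$. Its Stieltjes transform $\mathsf g$ solves $\zeta\mathsf g-1=v\mathsf g^2$. Subtracting the two equations,

$$
|\zeta|\,\|\bar R-\mathsf gI\|_F\le\frac{2v+o(1)}{|\operatorname{Im}\zeta|}\,\|\bar R-\mathsf gI\|_F+o(\sqrt d).
$$

Hence $\|\bar R-\mathsf gI\|_F=o(\sqrt d)$. These resolvent functions span a dense subspace of $C_0(\mathbb R)$, so

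$$
\Big\|\mathbb Ef(H)-\Big(\int f\,d\mathrm{sc}\Big)I\Big\|_F=o(\sqrt d)\qquad\text{for all }f\in C_0(\mathbb R). \tag{B5}
$$

*Step 4: a test matrix at a fixed point.* Let $\Pi$ project onto the eigenspaces of $\mathcal S$ with $\lambda_i>\eta_d$. Its rank is at most $v^2d$, and $\mathbb E\|\Pi H\|_F^2\le v^2\eta_dd$. The matrix $X=H-\Pi H$ is independent of $\Pi H$, and its covariance operator has norm at most $\eta_d$. Lipschitz functions of symmetric matrices are Lipschitz in Frobenius norm, so (B5) also holds for $X$ when $f$ is Lipschitz.

Fix a compactly supported Lipschitz function $f$, and set

$$
Y=f(X),\qquad f_1=\int f\,d\mathrm{sc},\qquad f_2=\int f^2\,d\mathrm{sc},\qquad f_3=\int\lambda f(\lambda)^2\,d\mathrm{sc}(\lambda).
$$

Consider the four variables

$$
\frac{\operatorname{tr}Y}d,\qquad\frac{\operatorname{tr}Y^2}d,\qquad\frac{\operatorname{tr}((Y^2-f_2I)X)}d,\qquad\frac{\|\Pi(Y^2-f_2I)\|_F}{\sqrt d}.
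$$

Their means tend to $f_1,f_2,f_3,0$. For the last one, use (B5) and the Poincaré inequality in each of the at most $v^2d$ directions of $\Pi$. Each variable is a $C\sqrt{\eta_d/d}$-Lipschitz function of standard Gaussians. Given $X$, the variable $\operatorname{tr}((Y^2-f_2I)\Pi H)$ is centered Gaussian, with variance at most $C\|\Pi(Y^2-f_2I)\|_F^2$.

Gaussian concentration therefore gives, for all fixed $\epsilon,L>0$ and large $d$, with probability at least $1-e^{-Ld}$,

$$
|\operatorname{tr}Y-f_1d|+|\operatorname{tr}Y^2-f_2d|+\big|\operatorname{tr}((Y^2-f_2I)H)-f_3d\big|\le\epsilon d. \tag{B6}
$$

*Step 5: passage to the maximizer.* By (B4) and (5), the trace norm $\|H(t)-H(t')\|_1$ has mean at most $C\sqrt d\,|t-t'|$. It is also $C|t-t'|$-Lipschitz in the white noise. Chaining over dyadic nets of the ball of radius $\ell\sqrt d$ gives, for $\delta<\ell/2$,

$$
\mathbb E\sup_{|t-t'|\le\delta\sqrt d}\|H(t)-H(t')\|_1\le Cd\,\delta\sqrt{\log(\ell/\delta)}.
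$$

Choose $\ell$ large, using $\mathbb E|t_s|^2\le Cd$, and then choose $\delta$ small. Apply (B6) at all points of a $\delta\sqrt d$-net, which has at most $(3\ell/\delta)^d$ points. With probability at least $1-\epsilon$, the matrix $Y$ at the net point nearest to $t_s$ satisfies

$$
2\operatorname{tr}Y-\operatorname{tr}(Y^2M_s)\ge(2f_1+f_3-3\epsilon)\,d-f_2\operatorname{tr}M_s.
$$

Set $Y=0$ off this event. Use (B3) and $M_s\succeq0$, and let $\epsilon\to0$. Every finite limit point $\chi$ of $\mathbb E\operatorname{tr}M_s/d$ then satisfies

$$
\int\big[2f(\lambda)-(\chi-\lambda)f(\lambda)^2\big]\,d\mathrm{sc}(\lambda)\le1\qquad\text{for every such }f.
$$

*Step 6: conclusion.* The last inequality forces $\chi\ge2\sqrt v$. Taking $f=(\chi+\epsilon-\lambda)^{-1}$ on the support and letting $\epsilon\to0$ also gives $\mathsf g(\chi)\le1$. Since $\chi=1/\mathsf g(\chi)+v\,\mathsf g(\chi)$, we get $\chi\ge1+v$ when $v\le1$. Fatou's lemma in (B2) yields

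$$
\liminf\frac{G(D)}d\ge\frac12\int_0^1(2s^{-3/4}-1)\,ds+\frac12\int_1^\infty s^{-3/2}\,ds=\frac92.\qquad∎
$$

## Appendix C: Proof of Proposition 1

Constants here depend only on $K$ and $r_0$. By (8), $n^{-2/3}G(D)\le C\alpha^{-2/3}$, so we may assume that $\alpha$ is large. Put

$$
r=\alpha^{-1/4},\qquad L=\frac{\log\alpha}\alpha,\qquad f_\varphi=\mathbf 1\{\varphi\ne y\}-\mathbf 1\{\varphi_0\ne y\}.
$$

Write $f_t=f_{\varphi_t}$, and let $P_n$ be the empirical measure. For $b\in[1/2,2]$, define

$$
\mathcal M(b)=\mathbb E\sup_{\varphi\in\mathcal C}\big[(P-P_n)f_\varphi-b\,Pf_\varphi\big].
$$

We first prove

$$
\big|\mathcal M(b)-b^{-1/3}n^{-2/3}G(D)\big|\le C\alpha^{-3/4}\log\alpha. \tag{C1}
$$

*Localization and discretization.* We use the relative Vapnik–Chervonenkis inequality [24]. For a class of sets of VC dimension at most $v\le n$, with probability at least $1-\delta$, every set $E$ in the class satisfies

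$$
|P_nE-PE|\le C\big(\sqrt{PE\cdot\ell}+\ell\big),\qquad \ell=\frac{v\log(en/v)+\log(1/\delta)}n.
$$

Apply it to the sets $\{\varphi\ne y,\ \varphi'=y\}$ with $\delta=1/\alpha$. With probability at least $1-1/\alpha$,

$$
|(P-P_n)(f_\varphi-f_{\varphi'})|\le C\Big(\sqrt{P(\varphi\ne\varphi')\,L}+L\Big)\qquad\text{for all }\varphi,\varphi'. \tag{C2}
$$

The exceptional event contributes $O(1/\alpha)$ to $\mathcal M(b)$. Since $L\ll r^3$, conditions (R1) and (R2) and the bound (C2) make the bracket negative unless $\varphi=\varphi_t$ with $|t|\le r$. The bracket is zero at $t=0$.

Let $N$ be an $r^2$-net of this ball, with $\log|N|\le CnL$. Restrict the supremum to $N$ and replace $Pf_t$ in the drift by $|t|^2/2$. By (C2), this changes $\mathcal M(b)$ by $O(r\sqrt L+r^3)$.

The same reduction applies to $\sup_t[V(t)/\sqrt n-b|t|^2/2]$. Dudley's bound makes the discretization error $O(r\sqrt L)$. Together with Gaussian concentration, it also gives $\mathbb EZ_j^2\le C2^jr/\alpha$ for $Z_j=\sup_{|t|\le2^{j+1}r}V(t)/\sqrt n$. So the region $|t|>r$ contributes at most

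$$
\sum_{j\ge0}\mathbb E\big(Z_j-4^jr^2/4\big)_+\le\sum_{j\ge0}\frac{\mathbb EZ_j^2}{4^jr^2}\le\frac C{\alpha r}.
$$

*Gaussian replacement.* We use Lindeberg's method for a soft maximum, as in [25, 26]. For $x\in\mathbb R^N$, let $\Gamma(x)=r^{-1}\log\sum_te^{rx_t}$. It is within $CnL/r$ of $\max_tx_t$. Evaluate $\Gamma$ at the drift $(-nb|t|^2/2)_t$ plus the sum of the $n$ vectors $(Pf_t-f_t(x_i,y_i))_t$. Replace these vectors, one at a time, by independent copies of $(V(t))_{t\in N}$.

Both kinds of vector are centered. Since $(f_t-f_{t'})^2=\mathbf 1\{\varphi_t\ne\varphi_{t'}\}$, their covariances differ entrywise by $O(r^2)$. The absolute values of the entries of $\nabla^2\Gamma$ sum to at most $2r$. Each replacement therefore has a second-order error $O(r^3)$.

For either kind of vector $\xi$, and $0\le u\le1$,

$$
\big|\partial_u^3\,\Gamma(x+u\xi)\big|\le8r^2\,\big\langle|\xi_t|^3e^{|\xi_t|}\big\rangle_x\big\langle e^{|\xi_t|}\big\rangle_x.
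$$

Here $\langle\cdot\rangle_x$ has weights proportional to $e^{rx_t}$, which are independent of $\xi$. The entries of $\xi$ are bounded or Gaussian, with variance $O(r)$. So the third-order error is also $O(r^3)$.

After division by $n$, the total error is $O(L/r+r^3)$. With (B1), this proves (C1).

*The two errors.* We have $\mathcal M(1)=\varepsilon_0-\mathbb E\,\varepsilon_{\rm train}$, which proves the first claim. Evaluating the supremum at $\hat\varphi$ gives, for $0<\eta\le1/2$,

$$
\frac{\mathcal M(1)-\mathcal M(1+\eta)}\eta\le\mathbb E\,\varepsilon_{\rm gen}-\varepsilon_0\le\frac{\mathcal M(1-\eta)-\mathcal M(1)}\eta.
$$

Take $\eta=\alpha^{-1/24}$. By (C1), both sides equal $\frac13n^{-2/3}G(D)+O(\alpha^{-17/24}\log\alpha)$. Since $17/24>7/10$, the second claim follows. ∎

## Appendix D: Evaluation for linear classifiers

### 1. General covariates

Let $x=(x_0,z)\in\mathbb R\times\mathbb R^d$ and $\varphi_t=\operatorname{sign}(x_0-t\cdot z)$. Let $p_\pm(\cdot|z)$ be the conditional sub-densities of $x_0$ on $\{y=\pm1\}$. Put $p=p_++p_-$ and $q=p_+-p_-$. Then

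$$
\varepsilon(\varphi_t)-\varepsilon_0=\mathbb E\int_0^{t\cdot z}q(u|z)\,du,\qquad
P(\varphi_t\ne\varphi_{t'})=\mathbb E\Big|\int_{t'\cdot z}^{t\cdot z}p(u|z)\,du\Big|.
$$

Suppose that $p$, $p'$, $q''$ and $\sup_{|e|=1}\mathbb E|e\cdot z|^3$ are bounded. Suppose also that $t=0$ is a critical point with identity Hessian, that is, $\mathbb E[q(0|z)z]=0$ and $\mathbb E[q'(0|z)zz^\top]=I$. Taylor's formula gives (R2) and the local part of (R1), with

$$
D(\delta)=\mathbb E\big[p(0|z)\,|z\cdot\delta|\big],\qquad \omega=\sqrt{\frac2{\pi d}}\ \mathbb E\big[p(0|z)\,|z|\big]. \tag{D1}
$$

If $q(u|z)$ has the sign of $u$, the error is nondecreasing along rays. The global part of (R1) then holds for the class $\{\varphi_t\}$.

### 2. The Gaussian mixture

Put

$$
\kappa=\Delta^{-1/2},\qquad u_0=\frac1{2\kappa}\log\frac{1-\rho}\rho,\qquad x_0=\frac{v^*\cdot x}{\sqrt{d\Delta}}-u_0.
$$

Then $q(0)=0$ and $q'(0)=\kappa\,p(0)$, where

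$$
p(0)=\sqrt{2\rho(1-\rho)/\pi}\ e^{-(\kappa^2+u_0^2)/2}.
$$

Let $z_\perp\sim\mathcal N(0,I_{d-1})$ collect the standardized orthogonal coordinates, and take $z=(1,z_\perp)/\sqrt{\kappa p(0)}$. The assumptions above hold uniformly in $d$.

The global part of (R1) must be checked over all affine classifiers. Let $c$ be the cosine between the weight vector and $v^*$, and let $b$ be the normalized bias. With $Q$ the Gaussian tail function, the error is

$$
\rho\,Q(\kappa c+b)+(1-\rho)\,Q(\kappa c-b).
$$

This function does not depend on $d$. It is continuous on $[-1,1]\times[-\infty,\infty]$, with a unique minimum at $(1,-u_0)$. Hence classifiers outside the local family have excess error bounded below, uniformly in $d$.

The measure $\nu$ is the law of $z/|z|$ weighted by $|z|$. Rotation invariance of $z_\perp$ and concentration of its norm give (5), with $d\,\mathbb E(a\cdot a')^4=O(1/d)$. By (D1), $\omega^2\to2p(0)/(\pi\kappa)$, which is (6).

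Finally, replace $z_\perp$ by any vector independent of $(x_0,y)$, standardized to have mean zero and identity covariance, with finite third moments. Then $\mathbb E|z|\le\sqrt{d/(\kappa p(0))}$. So (D1) gives $\omega^2\le2p(0)/(\pi\kappa)$ in every dimension, as stated in Section IV. ∎
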